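# Opial-type theorems without nonexpansivity for splitting schemes with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weak convergence of an iterative method in a Hilbert space is usually proved by finding a norm in which the method is nonexpansive or Fejér monotone. We show that no such assumption is needed if the method behaves well on a whole class of problems. We consider consistent and controllable linear schemes with constant coefficients and finite memory, which evaluate each of $m$ monotone operators once per step. If the iterates remain bounded on all solvable problems under small relative errors, measured by $\varepsilon$-enlargements, then they converge weakly. For convex minimization with at most one nonsmooth term, neither errors nor boundedness have to be considered: asymptotic regularity on all least-squares feasibility problems, solvable or not, implies weak convergence on every solvable problem. We apply the results to projection methods with memory.

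**Keywords:** asymptotic regularity, weak convergence, monotone operators, splitting methods, convex feasibility.

## 1. Introduction

By the theorem of Opial (1967), the iterates of a nonexpansive and asymptotically regular operator with a fixed point converge weakly. Cegielski (2007) observed that the nonexpansivity of the actual iteration is often false or difficult to establish. He showed that it can be moved to an auxiliary operator, provided that the iterates are Fejér monotone. Recent variants weaken the metric assumption in other ways (see Wihler, 2026, or Bauschke, Moursi, 2026, Section 5). They still keep a hypothesis on distances or scalar products which serves to exclude a second weak cluster point.

For a method with memory, or with several operators, verifying this hypothesis means finding a suitable norm or Lyapunov function. This is done case by case, or by a computer search within a prescribed family (Lessard, Recht, Packard, 2016; Upadhyaya et al., 2025).

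A practical method is, however, a formula intended for a class of problems. We ask whether the metric hypothesis is needed at all for such a formula, and we give two results for formulas with constant coefficients. Theorem 1 says that boundedness under small relative errors forces weak convergence. Theorem 2 concerns gradient and proximal gradient methods with arbitrary finite memory. Of Opial's two assumptions it keeps only asymptotic regularity, and requires it only for the minimization of squared distances to convex sets. These feasibility problems thus serve as test problems for all the others.

## 2. Main results

Fix $I=\{1,\dots,m\}$, a subset $I_c\subset I$ and numbers $\beta_i\ge0$. A *problem* consists of a real Hilbert space $\mathcal H$ and maximal monotone operators $M_i$ on $\mathcal H$, $i\in I$. For $i\in I_c$ we require that $M_i=\partial g_i$ with $g_i$ proper, convex and lower semicontinuous. The problem is *solvable* if there are $y,u^1,\dots,u^m\in\mathcal H$ with
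$$u^i\in M_i(y-\beta_iu^i),\qquad \sum_i u^i=0 .$$
This means that $0\in\sum_iT_iy$, where $T_i=M_i$ if $\beta_i=0$, and $T_i$ is the Yosida approximation of $M_i$ with index $\beta_i$ otherwise. In the latter case $T_i$ ranges over all $\beta_i$-cocoercive operators on $\mathcal H$ or, for $i\in I_c$, over all $1/\beta_i$-Lipschitz gradients of convex functions (see Bauschke, Combettes, 2017, for this and other standard facts).

In a *proximity problem* each $M_i$ is the normal cone operator of a nonempty, closed and convex set $C_i$. Then $T_i$ is the gradient of $d^2(\cdot,C_i)/(2\beta_i)$ whenever $\beta_i>0$. A proximity problem need not be solvable.

A *scheme* is given by real matrices $A,B,G,D$. It generates $x_k\in\mathcal H^d$ and $y_k,u_k,p_k\in\mathcal H^m$, $k\ge0$, by
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Gx_k+Du_k,\qquad p_k^i=y_k^i-\beta_iu_k^i, \tag{1}$$
together with $u_k^i\in M_ip_k^i$. We always assume the following.

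**(A1)** $D$ is lower triangular, $D_{ii}\le0$ and $\tau_i=\beta_i-D_{ii}>0$.

**(A2)** (Consistency) The map $(x,u)\mapsto(Gx+Du,u)$ takes $\{(x,u)\in\mathbb R^{d+m}:x=Ax+Bu\}$ onto $\{(y,u):y^1=\dots=y^m,\ \sum_iu^i=0\}$.

**(A3)** (Controllability) The matrix $(B,AB,\dots,A^{d-1}B)$ has rank $d$.

By (A1),
$$p^i+\tau_iu^i=(Gx)^i+\sum_{l<i}D_{il}u^l, \tag{2}$$
so $p^1,\dots,p^m$ are obtained successively as values of resolvents. Hence $x_{k+1}=Ux_k$ for an operator $U:\mathcal H^d\to\mathcal H^d$. By (A2), $\operatorname{Fix}U\ne\varnothing$ exactly when the problem is solvable. Examples include the Krasnoselskii–Mann, heavy ball, multistep inertial forward–backward and Douglas–Rachford methods with constant parameters.

Let $M_i^\varepsilon$ be the $\varepsilon$-subdifferential of $g_i$ if $i\in I_c$. Otherwise let it be the enlargement of Burachik, Iusem and Svaiter (1997),
$$M_i^\varepsilon p=\{u:\langle u-u',p-p'\rangle\ge-\varepsilon\text{ whenever }u'\in M_ip'\}.$$
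For $\sigma\ge0$, a *$\sigma$-orbit* is a sequence satisfying (1) and
$$u_k^i\in M_i^{\varepsilon_k}p_k^i,\qquad \varepsilon_k=\sigma\|x_{k+1}-x_k\|^2 .$$
Relative errors of this kind were introduced by Solodov and Svaiter (1999). Every exact orbit $(U^kx_0)$ is a $\sigma$-orbit.

**THEOREM 1** *Let a scheme satisfy* (A1)–(A3). *Suppose that, for some $\sigma>0$, the sequence $(x_k)$ is bounded for every $\sigma$-orbit of every solvable problem. Then there are $\sigma'>0$ and $c>0$ with the following property. For every $\sigma'$-orbit of a solvable problem, $(x_k)$ converges weakly to an element of $\operatorname{Fix}U$, and the sequences $(y_k^i)$ converge weakly to one and the same zero of $\sum_iT_i$. Moreover, for every $x_*\in\operatorname{Fix}U$, with associated $u_*,p_*$,*
$$\sup_k\|x_k-x_*\|^2+\sum_k\|x_{k+1}-x_k\|^2+\sum_{k,i}|\langle u_k^i-u_*^i,p_k^i-p_*^i\rangle|\le c\|x_0-x_*\|^2 . \tag{3}$$

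**THEOREM 2** *Let a scheme satisfy* (A1)–(A3), *let $I_c=I$ and let $\beta_i=0$ for at most one $i$. Suppose that*
$$\liminf_k\|U^{k+1}x-U^kx\|=0 \tag{4}$$
*for every proximity problem and every $x$. Then all conclusions of Theorem 1 hold. In particular, for every solvable problem and every $x$, the sequence $(U^kx)$ converges weakly to an element of $\operatorname{Fix}U$.*

**REMARK 1** Theorem 1 is false for $\sigma=0$. Consider $x_{k+1}=x_k-\lambda Tx_k$ with a $\beta$-cocoercive $T$. Its $\sigma$-orbits satisfy
$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-(2\beta/\lambda-1-2\lambda\sigma)\|x_{k+1}-x_k\|^2 .$$
The assumption of Theorem 1 therefore holds in the whole Krasnoselskii–Mann range $0<\lambda<2\beta$. For $\lambda=2\beta$ the exact orbits are bounded, but they oscillate if $T=\mathrm{Id}/\beta$.

**REMARK 2** The representation (1) and condition (A2) follow Upadhyaya et al. (2025). Several tools below come from robust control:

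- the superposition of shifted signals and the separation argument (Megretski, Treil, 1993);
- the multipliers of Zames and Falb (1968);
- the homotopy argument (Megretski, Rantzer, 1997).

The closest results known to us are the necessity theorems for such multipliers by Su et al. (2023) and by Kharitenko and Scherer (2024). They concern the $\ell^2$-stability of a single equilibrium, with a stable linear part. Here $A$ has the eigenvalue $1$, fixed points need not be unique, and one has to exclude a slow drift among them.

We first introduce some notation. The letter $c$ and the symbol $O(\cdot)$ stand for constants independent of the sequence considered.

Write $v=(x,u)$ and $r=Ax+Bu-x$, so that $y,p,r$ are linear functions of $v$. A *trajectory* is any sequence $(v_k)$ satisfying the linear relations (1). Thus $r_k=x_{k+1}-x_k$ along a trajectory. By (A3), a state $x$ can be steered to any state $x'$ in $d$ steps with $\|v_k\|\le c(\|x\|+\|x'\|)$.

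Choose $o\in I$, with $\beta_o=0$ if possible, and put $Z=\{i\ne o:\beta_i=0\}$. By (A3) the map $v\mapsto r$ from $\mathbb R^{d+m}$ to $\mathbb R^d$ is onto, so its kernel has dimension $m$. By (A2) it follows that $y^o$, $(u^i)_{i\ne o}$ and $r$ are linear coordinates of $v$, and that
$$x=\xi y^o+\sum_{i\ne o}\xi_iu^i+Kr,\qquad \sum_iu^i=-\varphi^\top r,\qquad y^i=y^o-\psi_i^\top r \tag{5}$$
for some $\xi,\xi_i,\varphi,\psi_i\in\mathbb R^d$ and a matrix $K$. Here $\xi\ne0$, because $G\xi=(1,\dots,1)^\top$. The identities (5) hold in every Hilbert space, and they give
$$\sum_i\langle u^i,y^i\rangle=-\langle y^o,\varphi^\top r\rangle-\sum_{i\ne o}\langle u^i,\psi_i^\top r\rangle . \tag{6}$$
Put $\gamma=\varphi^\top\xi$ and $\Pi=(\psi_i^\top\xi_l)_{i,l\in Z}$. These will replace the norm in Opial's argument.

We regard $\mathbb C$ as a real Hilbert space. For small $s\in\mathbb C$ and any complex $b$ and $a=(a_i)_{i\ne o}$, there is by (5) a unique $v=v(s,b,a)$ with $y^o=b$, $u^i=a_i$ for $i\neq o$, and $r=sx$. It is analytic in $s$, and $((1+s)^kv)$ is a trajectory. We have
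$$r=s\xi+O(|s|^2),\quad \overline{u^o}p^o=-\gamma\bar s+O(|s|^2)\qquad\text{for }v(s,1,0), \tag{7}$$
$$\overline{u^i}p^i=-s\,\bar a_i(\Pi a)_i+O(|s|^2),\quad i\in Z,\qquad\text{for }v(s,0,a),\ a\in\mathbb C^Z . \tag{8}$$
In both cases the remaining products $\overline{u^i}p^i$ vanish.

Adjoin an index $*$ with $u_*=p_*=0$ and $\varepsilon_*=0$. A trajectory $(v_k)_{k\ge0}$ is *$\sigma$-admissible* if, with $\varepsilon_k=\sigma\|r_k\|^2$ and for all $k,l\in\{*,0,1,\dots\}$,
$$\langle u_k^i-u_l^i,p_k^i-p_l^i\rangle\ge-\varepsilon_k-\varepsilon_l\qquad(i\notin I_c), \tag{9}$$
$$\langle u_k^i,p_k^i-p_l^i\rangle\ge F_k^i-F_l^i-\varepsilon_k\qquad(i\in I_c), \tag{10}$$
where $F_k^i$ are real numbers and $F_*^i=0$. In particular, $\langle u_k^i,p_k^i\rangle\ge-\varepsilon_k$ and $0\le F_k^i\le\langle u_k^i,p_k^i\rangle+\varepsilon_k$.

Multiplying (2) by $u^i$ and using induction on $i$, we obtain
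$$\|u\|^2\le c(\|x\|^2+\varepsilon)\quad\text{if }\varepsilon\geq 0\text{ and }\langle u^i,p^i\rangle\ge-\varepsilon\text{ for all }i. \tag{11}$$
From now on $\sigma$ is so small that, by (11), every $\sigma$-admissible trajectory satisfies
$$\|u_k\|+\|x_{k+1}\|\le c\|x_k\| . \tag{12}$$

**LEMMA 1** (a) *A $\sigma$-orbit becomes $2\sigma$-admissible after subtracting $(x_*,u_*)$, for any $x_*\in\operatorname{Fix}U$.*

(b) *A $\sigma$-admissible trajectory in $\mathcal H$ is a $\sigma$-orbit of a problem in $\mathcal H\oplus\ell^2$ with $0\in M_i0$ for all $i$.*

(c) *Suppose that a trajectory satisfies $\langle u_k^i,p_k^i\rangle+\varepsilon_k=\rho^{2k}H_i$ and $\langle u_k^i,p_l^i\rangle\le\rho^{k+l}H_i$ for some $\rho>0$ and $H_i\ge0$. Then it is $\sigma$-admissible. For $i\notin I_c$ the inequality is needed only after symmetrization in $k,l$.*

*Proof.* We omit the index $i$.

(a) For $i\in I_c$ take $F_k=g(p_k)-g(p_*)-\langle u_*,p_k-p_*\rangle$. For $i\notin I_c$ let $(\bar p,\bar u)$ be the midpoint of $(p_k,u_k)$ and $(p_l,u_l)$. By Minty's theorem there is $u'\in Mp'$ with $p'+u'=\bar p+\bar u$. Averaging the two enlargement inequalities gives
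$$-\|\bar p-p'\|^2+\tfrac14\langle u_k-u_l,p_k-p_l\rangle\ge-\tfrac12(\varepsilon_k+\varepsilon_l).$$

(b) For $i\in I_c$ put $g(p)=\sup_k(F_k-\varepsilon_k+\langle u_k,p-p_k\rangle)$, including $k=*$. By (10), $g(p_l)\le F_l$. Hence $u_l$ is an $\varepsilon_l$-subgradient of $g$ at $p_l$.

For $i\notin I_c$ let $(e_k)$ be orthonormal in $\ell^2$. By (9), the pairs $(p_k\pm\sqrt{\varepsilon_k}e_k,\,u_k\pm\sqrt{\varepsilon_k}e_k)$, with equal signs, form a monotone set. Let $M$ be a maximal monotone extension of it. For $u'\in Mp'$, averaging over the two signs gives $\langle u_k-u',p_k-p'\rangle+\varepsilon_k\ge0$.

(c) Take $F_k=\rho^{2k}H/2$ and use $2\rho^{k+l}\le\rho^{2k}+\rho^{2l}$. ■

By Lemma 1, the assumption of Theorem 1 is equivalent to the following condition.

**(B)** For some $\sigma>0$ all $\sigma$-admissible trajectories are bounded.

**LEMMA 2** *Suppose that* (B) *holds. Then $\gamma>0$, and $a^\top\Pi a\ge0$ for all $a\in\mathbb R^Z$. If $a_i(\Pi a)_i=0$ for all $i\in Z$, then $\sum_la_l\xi_l=0$.*

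*Proof.* The coordinates $y_k^o=k$, $u_k^i=0$ for $i\ne o$, and $r_k=\xi$ define an unbounded trajectory with $u_k^o=-\gamma$. If $\gamma=0$, it is $0$-admissible. If $\gamma<0$, then $((1+s)^kv(s,1,0))$ is $0$-admissible for small $s>0$, by (7) and Lemma 1(c). Both cases contradict (B).

Suppose that $a^\top\Pi a<0$. Put $a_i'=a_i(\Pi a)_i+\eta$ for $i\in Z$, with $\eta>0$ so small that $\sum a_i'<0$. For small $s>0$ consider $v=(v(s,0,a),\sqrt s\,v(s,1,a'))$ in $\mathcal H=\mathbb R^2$. Then
$$\langle u^i,p^i\rangle=\eta s+O(s^2)\quad(i\in Z),\qquad \langle u^o,p^o\rangle=-s\sum a_i'+O(s^2),$$
and the other $u^i$ vanish. So $((1+s)^kv)$ is $0$-admissible and unbounded, a contradiction.

Finally, the coordinates $y_k^o=0$, $u_k^i=ka_i$ and $r_k=\sum_la_l\xi_l$ define a trajectory with $p_k^i=-(\Pi a)_i$ for $i\in Z$. If all $a_i(\Pi a)_i$ vanish, then for each $i\in I$ either $u^i\equiv0$ or $p^i\equiv0$. The trajectory is then $0$-admissible, so $r_k=0$. ■

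A *pulse* is a finitely supported trajectory $(v_k)_{k\in\mathbb Z}$ in any Hilbert space. For a pulse put
$$R=\sum_k\|r_k\|^2,\qquad h_i(j)=\sum_k\langle u_k^i,p_{k+j}^i\rangle,\qquad h_i(\infty)=0,\qquad S=\sum_ih_i(0).$$
For $i\notin I_c$ we replace $h_i(j)$ by $(h_i(j)+h_i(-j))/2$. These quantities are additive under orthogonal sums. The *defects* of the pulse are
$$\delta_J=\max\{h_i(j)-h_i(0):i\in I,\ |j|\le J\text{ or }j=\infty\},\qquad\delta=\sup_J\delta_J .$$

**LEMMA 3** *If* (B) *holds with the constant $\sigma$, then $\sigma R\le\delta$ for every pulse.*

*Proof.* Suppose that $\delta<\sigma R$. For $\rho>1$ define a trajectory in $\ell^2(\mathbb Z,\mathcal H)$ by $\hat v_k=(\rho^tv_{k-t})_{t\in\mathbb Z}$. Then
$$\|\hat r_k\|^2=\rho^{2k}R^\rho,\qquad\langle\hat u_k^i,\hat p_l^i\rangle=\rho^{k+l}h_i^\rho(l-k),$$
where $R^\rho=\sum_n\rho^{-2n}\|r_n\|^2$ and $h_i^\rho(j)=\sum_n\rho^{-2n-j}\langle u_n^i,p_{n+j}^i\rangle$.

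For $i\notin I_c$ symmetrize as before. Since the support is finite, for $\rho$ close to $1$ we have $h_i^\rho(j)\le H_i:=h_i^\rho(0)+\sigma R^\rho$ for all $j$. In particular $H_i\ge0$. By Lemma 1(c), the unbounded trajectory $(\hat v_k)$ is $\sigma$-admissible, which contradicts (B). ■

**LEMMA 4** *Suppose that $I_c=I$ and that $\Pi$ is symmetric (or $Z=\varnothing$). Then every pulse satisfies $S+W/2\le c(R+\delta_1)$, where $W=\sum_{k,i}\beta_i\|u_k^i\|^2$.*

*Proof.* Write $\Delta a_k=a_{k+1}-a_k$ and $R'=\sum_k\|\Delta v_k\|^2$. We have $\sum_k\langle\Delta u_k^i,\Delta p_k^i\rangle\ge-2\delta_1$. Applying (11) in $\ell^2(\mathbb Z,\mathcal H)$, we get $R'\le c(R+\delta_1)$.

Put $[a,b]=\sum_k\langle a_k,\Delta b_k\rangle$. With norms and scalar products taken in $\ell^2(\mathbb Z,\mathcal H)$, summation by parts gives
$$[a,b]+[b,a]=-\langle\Delta a,\Delta b\rangle,\qquad|[a,b]|\le\min\{\|a\|\|\Delta b\|,\|\Delta a\|\|b\|\}.$$
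Sum (6) over $k$ and substitute $r=\xi\Delta y^o+\sum_l\xi_l\Delta u^l+K\Delta r$. This expresses $S+W$ as a linear combination of brackets, which we estimate as follows.

- The bracket $[y^o,y^o]$ and the brackets containing a component of $r$ are $O(R')$.
- The brackets containing some $u^i$ with $\beta_i>0$ are $O(\sqrt{WR'})$.
- By symmetry, $\sum_{i,l\in Z}\Pi_{il}[u^i,u^l]=O(R')$.
- For $i\in Z$, the brackets $[u^i,y^o]$ and $[y^o,u^i]$ differ by $O(R')$ from $[u^i,p^i]=h_i(1)-h_i(0)$ and $[p^i,u^i]=h_i(-1)-h_i(0)$. These two numbers are at most $\delta_1$ and their sum is $O(R')$. Hence both are $O(\delta_1+R')$.

Thus $S+W\le c(\delta_1+R'+\sqrt{WR'})$, and the claim follows. ■

**LEMMA 5** *If* (B) *holds, then $\Pi$ is symmetric and $S\le c\,\delta$ for every pulse.*

*Proof.* Let $\Omega=I\times(\mathbb Z\cup\{\infty\})$, a compact space. The functions $(i,j)\mapsto\sigma R+h_i(0)-h_i(j)$ arising from pulses form a convex cone in $C(\Omega)$. By Lemma 3, this cone misses the open cone of positive functions. By the Hahn–Banach theorem there is a probability measure $(\lambda_{ij})$ on $\Omega$ such that
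$$\sigma R+\sum_{i,j}\lambda_{ij}(h_i(0)-h_i(j))\le0\quad\text{for every pulse.} \tag{13}$$

Let $v=v(s,b,a)$ with $s=e^{\mathrm i\omega}-1$. Restrict $(e^{\mathrm ik\omega}v)$ to $0\le k\le N$ and complete it to a pulse by steering at both ends. Divide (13) by $N$ and let $N\to\infty$. By dominated convergence,
$$\sigma\|r\|^2+\sum_i\operatorname{Re}\big(\Lambda_i(\omega)\overline{u^i}p^i\big)\le0, \tag{14}$$
where
$$\Lambda_i(\omega)=\lambda_{i\infty}+\sum_{j\in\mathbb Z}\lambda_{ij}(1-e^{\mathrm ij\omega}),$$
with $\cos j\omega$ in place of $e^{\mathrm ij\omega}$ for $i\notin I_c$. The function $\Lambda=(\Lambda_i)$ is continuous. By (7) and (14), it is nonzero for small $\omega>0$.

Choose $\omega_n\downarrow0$ such that $\Lambda(\omega_n)/|\Lambda(\omega_n)|$ tends to some $(\mu_i)$. In the limit, (14) gives
$$\sum_i\operatorname{Re}\big(\mu_i\overline{u^i}(b-\beta_iu^i)\big)\le0$$
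for all $b\in\mathbb C$ and all $u\in\mathbb C^m$ with zero sum. Since $b$ is arbitrary, $\sum_i\mu_i\overline{u^i}=0$. Hence all $\mu_i$ equal one number $\mu\ne0$.

Now insert (7) and (8) into (14), divide by $\omega_n|\Lambda(\omega_n)|$ and pass to the limit. We obtain
$$\gamma\operatorname{Im}\mu\ge0,\qquad\operatorname{Im}(\mu\,\bar a^\top\Pi a)\le0\quad(a\in\mathbb C^Z). \tag{15}$$
Suppose that $\Pi\ne0$. Then $\xi_l\ne0$ for some $l\in Z$, and $\Pi_{ll}>0$ by Lemma 2. As $\gamma>0$, (15) shows that $\mu$ is real. Applying (15) to $a$ and to $\bar a$, we see that $\bar a^\top\Pi a$ is always real. So $\Pi$ is symmetric.

If $I_c=I$, the bound on $S$ follows from Lemmas 3 and 4. Otherwise take $l\notin I_c$. Formulas (5) and (7) are valid with $l$ in the role of $o$. Since $\Lambda_l$ is real and $\operatorname{Re}s=O(\omega^2)$, inequality (14) then gives $\omega^2\le c\,\omega^2\Lambda_l(\omega)$ for small $\omega$. Hence $\Lambda(0)\ne0$, and $(\mu_i)$ is proportional to $\Lambda(0)$. Therefore all $\lambda_{i\infty}$ equal one number $\lambda>0$, and (13) yields $\lambda S\le\delta$. ■

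*Proof of Theorem 1.* Let (B) hold with the constant $\sigma$. We claim that $\sup_k\|x_k\|\le c\|x_0\|$ for all $\sigma$-admissible trajectories. If not, choose for each $n$ such a trajectory with $\|x_0\|\le2^{-n}$ and $\sup_k\|x_k\|\ge n$. Their orthogonal sum exists by (12), and it is $\sigma$-admissible and unbounded.

Put $\sigma'=\sigma/4$. Take a $\sigma'$-orbit and subtract $(x_*,u_*)$. The result is $\sigma/2$-admissible. Restrict it to $0\le k\le N$ and complete it to a pulse by adding $d$ steering steps at each end. Set $F_k^i=\varepsilon_k=0$ outside $[0,N]$.

Fix $j\in\mathbb Z$. The zero terms of the pulse behave like the index $*$. Hence (9) or (10) holds for all pairs $(k,k+j)$, except for at most $4d$ pairs which contain a steering index. For each of these it fails by at most $c\|x_0\|^2$. When we sum over $k$, the numbers $F_k^i$ cancel, and we get
$$\delta\le\tfrac\sigma2R+c\|x_0\|^2 .$$
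By Lemmas 3 and 5, both $R$ and $S$ are at most $c\|x_0\|^2$, uniformly in $N$. Since $\langle u_k^i,p_k^i\rangle\ge-\frac\sigma2\|r_k\|^2$, this proves (3).

The sequence $(v_k)$ is bounded and $r_k\to0$. Let $v$ be a weak cluster point. We show, in the manner of Svaiter (2011), that it corresponds to a fixed point. We have $r=0$, so (6) gives $\sum_i\langle u_k^i,y_k^i\rangle\to0=\sum_i\langle u^i,y^i\rangle$. The norm is weakly lower semicontinuous, so along the subsequence
$$\limsup\sum_i\langle u_k^i,p_k^i\rangle\le\sum_i\langle u^i,p^i\rangle .$$
Passing to the limit in the enlargement inequalities gives $\sum_i\langle u^i-u'^i,p^i-p'^i\rangle\ge0$ whenever $u'^i\in M_ip'^i$ for all $i$. The product of the operators $M_i$ is maximal monotone. Hence $u^i\in M_ip^i$ and $x\in\operatorname{Fix}U$.

It remains to compare two weak cluster points. After a translation they are $0$ and $\bar v$. Let $\bar y$ be the common value of the $\bar y^i$. The numbers $\langle\bar u^i,\bar p^i\rangle$ are nonnegative, and their sum is $-\sum_i\beta_i\|\bar u^i\|^2$. Thus
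$$\beta_i\bar u^i=0,\qquad\langle\bar u^i,\bar y\rangle=0\qquad(i\in I). \tag{16}$$
Put $\ell(x)=\langle\varphi^\top x,\bar y\rangle+\sum_{i\in Z}\langle\psi_i^\top x,\bar u^i\rangle$. By (5) and (16),
$$\ell(x_k)-\ell(x_{k+1})=\sum_i\big(\langle u_k^i,p_k^i\rangle-\langle u_k^i-\bar u^i,p_k^i-\bar p^i\rangle\big).$$
The right side is summable by (3). So $\ell(x_k)$ converges, and therefore $\ell(\bar x)=\ell(0)=0$. Using (5) and (16) once more,
$$0=\ell(\bar x)=\gamma\|\bar y\|^2+\sum_{i,l\in Z}\Pi_{il}\langle\bar u^i,\bar u^l\rangle .$$
By Lemmas 2 and 5, $\gamma>0$ and $\Pi$ is symmetric and positive semidefinite. Hence $\bar y=0$ and $\Pi\bar u=0$. The last claim of Lemma 2, applied coordinatewise, gives $\bar x=\sum_l\xi_l\bar u^l=0$. Since a fixed point determines the associated $u$, we have $\bar v=0$. Thus $(v_k)$ converges weakly. ■

The next proof uses a simple compactness principle. Suppose that we have a sequence of trajectories whose $k$-th terms are bounded for each $k$. Along a subsequence all scalar products converge. The limit Gram matrix is positive semidefinite, so it is realized by a trajectory in $\ell^2$. We call it a *limit trajectory*.

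*Proof of Theorem 2.* We verify (B). Here $Z=\varnothing$, and the constants below do not depend on $\sigma$. Put $\nu_k^2=\|r_k\|^2+\|u_k\|^2$.

*Step 1. There is $J\ge1$ such that every pulse satisfies*
$$\sum_k\nu_k^2\le c\,\delta_J . \tag{17}$$
Since $S\ge-m\delta_1$, Lemma 4 and the second identity in (5) give $\sum_k\nu_k^2\le c(R+\delta_1)$. So, if (17) fails for every $J$, then for each $n$ there is a pulse with $R=1$, $\delta_n\le1/n$ and $\sum_k\nu_k^2\le c$.

Form the trajectory $\hat v_k=(v_{k-t})_{t\in\mathbb Z}$ in $\ell^2(\mathbb Z,\mathcal H)$, and subtract from it the constant trajectory $(\xi\hat y_0^o,0)$. By (5), the result satisfies
$$\|\hat x_0\|\le c,\quad\|\hat u_k\|\le c,\quad\|\hat r_k\|=1,\quad\langle\hat u_k^i,\hat p_k^i-\hat p_l^i\rangle\ge-1/n\ \text{ for }|k-l|\le n .$$
A limit trajectory has $\|r_k\|=1$ and $\langle u_k^i,p_k^i-p_l^i\rangle\ge0$ for all $k,l\geq 0$. It is therefore an exact orbit of the proximity problem with $C_i=\overline{\operatorname{conv}}\{p_l^i:l\ge0\}$. This contradicts (4).

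*Step 2. The spectral radius of $A$ is at most $1$, and $\gamma>0$.* If all $C_i=\mathcal H$, then $U=A$. So (4) gives the first claim. It also excludes $\gamma=0$, in view of the first trajectory in the proof of Lemma 2.

For $\rho>1$ let $u$ be the $o$-th unit vector and let $x=(\rho\,\mathrm{Id}-A)^{-1}Bu$. The corresponding number $p^o$ is continuous in $\rho$ and tends to $-\tau_o$ as $\rho\to\infty$. If it vanished for some $\rho$, then $x\ne0$, and $(\rho^kv)$ would be an orbit for $C_o=\{0\}$ and $C_i=\mathbb R$, $i\ne o$. This is excluded by (4). Hence $u^op^o<0$ for all $\rho>1$, and (7) gives $\gamma>0$.

*Step 3. For small $\sigma$, a $\sigma$-admissible trajectory is bounded or grows exponentially.* Put $E_N=\|x_0\|^2+\sum_{k=0}^N\nu_k^2$ and $z_k=\varphi^\top x_k$. By (5), $z_{k+1}=z_k-\sum_iu_k^i$, and $z_k=\gamma p_k^i+O(\nu_k)$ for each $i$. Thus
$$\|z_{k+1}\|^2\le\|z_k\|^2-2\gamma\sum_i\langle u_k^i,p_k^i\rangle+c\nu_k^2\le\|z_k\|^2+c\nu_k^2 .$$
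Since $x_k=\xi z_k/\gamma+O(\nu_k)$, it follows that
$$\|v_N\|^2\le cE_N . \tag{18}$$

Let $N\ge2J$, $\zeta^2=E_N-E_{N-J}$ and $w=y_N^o$. We complete $v_0,\dots,v_N$ to a pulse. On the left we steer from $0$ to $x_0$. On the right we take a small $s<0$, steer in $d$ steps to the initial state of the decaying trajectory $((1+s)^nv(s,1,0)w)_{n\geq0}$, and then follow this trajectory. Steering it to zero after a sufficiently long time changes the defect arbitrarily little.

Since $x_{N+1}=\xi w+O(\nu_N)$ and $(\xi w,0)$ is a constant trajectory, the steering after time $N$ can be done with $\|u_k\|\le c(\zeta+|s|\|w\|)$. We estimate the sums $h_i(0)$ and $h_i(0)-h_i(j)$, $|j|\le J$, from below.

- The terms whose indices lie in $[0,N]$ are bounded by (10). After cancellation we lose at most $\sigma E_N+\sum_{k<J}F_k^i+\sum_{N-J<k\le N}F_k^i$. By (12) and (18), this is at most $\sigma E_N+c\|x_0\|^2+c\zeta\sqrt{E_N}$.
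- The terms containing a negative index add up to $O(\|x_0\|^2)$, by (12).
- The remaining terms with $N-J<k\le N+d$ add up to $O((\zeta+|s|\|w\|)\sqrt{E_N})$.
- For $k>N+d$ we have $\langle u_k^i,p_k^i\rangle\ge0$, by (7). In this range $u_k$ and $p_{k+1}-p_k$ are both of order $|s|(1+s)^{k-N}\|w\|$. Hence the terms $\langle u_k^i,p_k^i-p_{k+j}^i\rangle$ add up to $O(|s|E_N)$.

Apply (17) and let $s\to0$. We get $E_N\le c(\sigma E_N+\|x_0\|^2+\zeta\sqrt{E_N})$. Hence there is $c_1\ge1$ such that, for all small $\sigma$,
$$E_N\le c_1(\|x_0\|^2+E_N-E_{N-J}),\qquad N\ge2J . \tag{19}$$

Call the trajectory *explosive* if $E_N>2c_1\|x_0\|^2$ for some $N\ge2J$. A trajectory which is not explosive is bounded, by (18). For an explosive one, (19) gives $E_{N+nJ}\ge q^nE_N$ with $q=(1-1/(2c_1))^{-1}>1$. Its tail from time $N$, divided by $\sqrt{E_N}$, therefore satisfies
$$\|x_0\|\le c,\qquad\sum_{k=0}^{nJ}\nu_k^2\ge q^n-1\quad(n\ge1). \tag{20}$$
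Property (20) passes to limit trajectories, and it implies explosiveness.

*Step 4. For small $\sigma>0$ there are no explosive trajectories.* For $t\ge0$ replace every $\beta_i$ by $\beta_i+t$. This amounts to replacing $M_i$ by a Yosida approximation. So an exact orbit of a modified problem with $0\in M_i0$ is also $0$-admissible in the original sense. Let $\mathcal T$ be the set of those $t$ for which some such orbit is explosive.

Suppose that explosive $\sigma$-admissible trajectories exist for arbitrarily small $\sigma$. Normalize them as in (20). By (12), the vectors $v_k$ and the numbers $F_k^i$ are bounded for each $k$. A limit trajectory is $0$-admissible and explosive, so $0\in\mathcal T$ by Lemma 1(b). The same argument shows that $\mathcal T$ is closed.

The set $\mathcal T$ is bounded. Indeed, the modified orbits satisfy $t\|u_k^i\|^2\le\langle u_k^i,y_k^i\rangle$. Letting $t\to\infty$ in $\mathcal T$ would give a limit trajectory with $u\equiv0$ satisfying (20). This is impossible, since the spectral radius of $A$ is at most $1$.

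Let $t=\max\mathcal T$ and take a corresponding explosive orbit. Keep its operators $M_i$ and its starting point, and increase $t$ slightly. By (2), each iterate depends continuously on $t$. Explosiveness is a strict inequality involving finitely many iterates, so it persists. This contradicts the choice of $t$. Hence (B) holds. ■

**REMARK 3** Inequality (13) shows that every scheme covered by Theorem 1 admits multipliers of the Zames–Falb type. In the setting of Theorem 2, the same separation argument applied to (17) gives multipliers with finite support. Thus a search over increasing memory lengths eventually finds an inequality of the form (13).

**REMARK 4** Both theorems concern a scheme on a class of problems, so Opial's theorem for an individual operator is not a special case of them. Coefficients depending on $k$ are not covered. Outside the setting of Theorem 2, we do not know whether boundedness and asymptotic regularity of the exact orbits always suffice.

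**COROLLARY 1** *Let a scheme with $m=1$, $I_c=\{1\}$ and $\beta_1=1/L$ satisfy* (A1)–(A3). *Suppose that it is asymptotically regular for every function $\frac L2d^2(\cdot,C)$, where $C$ is a nonempty, closed and convex subset of a Hilbert space. Then there are $L'>L$ and $c>0$ with the following property. If $f$ is convex, has a minimizer and has an $L'$-Lipschitz gradient, then $(y_k)$ converges weakly to a minimizer of $f$, and*
$$\sum_k(f(y_k)-\min f)\le c\,d^2(x_0,\operatorname{Fix}U).$$

*Proof.* Condition (B) holds for $\beta=1/L$, by the proof of Theorem 2. Let $\beta'=\beta-\eta$, and let a trajectory be $\sigma$-admissible for $\beta'$, with numbers $F_k'$. Put $F_k=F_k'+\frac\eta2\|u_k\|^2$. For $p=y-\beta u$ we have
$$\langle u_k,p_k-p_l\rangle\ge F_k'-F_l'-\varepsilon_k-\eta\langle u_k,u_k-u_l\rangle\ge F_k-F_l-\varepsilon_k-2\eta\|u_k\|^2 .$$
By (5), $\|u_k\|\le|\varphi|\,\|r_k\|$. So (B) holds also for $\beta'$ if $\eta>0$ is small. Now apply Theorem 1 with $L'=1/\beta'$, and use
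$$f(y_k)-\min f\le\langle u_k,y_k-\beta'u_k-y_*\rangle+\beta'\|u_k\|^2 .\qquad■$$

Thus, for gradient schemes, a purely qualitative assumption about single convex sets forces the rate $O(1/k)$ for the Cesàro means on all these functions. It also forces a strict margin in the Lipschitz constant.

## 3. Applications to convex feasibility problems

**EXAMPLE 1** Let $P_w=\sum_iw_iP_{C_i}$ be a convex combination of metric projections with $\operatorname{Fix}P_w\ne\varnothing$. The sets $C_i$ need not intersect. Consider the simultaneous projection method with inertia,
$$y_{k+1}=y_k+\theta(y_k-y_{k-1})+\alpha(P_wy_k-y_k),\qquad0\le\theta<1,\quad\alpha>0 . \tag{21}$$
This is the heavy ball method for $f=\frac12\sum_iw_id^2(\cdot,C_i)$, with $L=1$. It satisfies (A1)–(A3) with $x_k=(y_k,y_{k-1})$. By Corollary 1 it is enough to examine one set $C$.

Put $u_k=y_k-P_Cy_k$ and $b_k=y_k-y_{k-1}$. Then $b_{k+1}=\theta b_k-\alpha u_k$, and the characterization of the projection gives
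$$\langle u_k,u_k-u_{k-1}-b_k\rangle\le0,\qquad k\ge1 .$$
Up to a square-summable term due to the initial data, the second factor is a causal convolution of $(u_k)_{k\ge1}$ with the symbol $1-e^{-\mathrm i\omega}+\alpha/(e^{\mathrm i\omega}-\theta)$. Writing $t=1-\cos\omega$, we see that the real part of this symbol is positive exactly when
$$2\theta t^2+\big((1-\theta)^2-\alpha\big)t+\alpha(1-\theta)>0\quad\text{for all }t\in[0,2]. \tag{22}$$
Under (22), Parseval's identity gives $\sum_{k=1}^N\|u_k\|^2\le c'(\sum_{k=1}^N\|u_k\|^2)^{1/2}$, with $c'$ independent of $N$. Hence $u_k\to0$ and $b_k\to0$.

Consequently, under (22) the sequence (21) converges weakly to an element of $\operatorname{Fix}P_w$. The heavy ball method then also converges weakly for every convex function with a minimizer and a $1$-Lipschitz gradient. For $\theta=\frac12$, condition (22) holds for all $0<\alpha\le2.4$. The classical condition $\alpha<2(1-\theta)$ of Ghadimi, Feyzmahdavian and Johansson (2015) gives $\alpha<1$. Larger regions for the convergence of function values were found numerically by Upadhyaya et al. (2025).

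**EXAMPLE 2** Let $\mu>0$, and let $a_0,\dots,a_n$ and $b_0,\dots,b_n$ be real numbers with $\sum a_j=\sum b_j=1$. Write $w_k'=\sum_ja_jw_{k-j}$ and $w_k''=\sum_jb_jw_{k-j}$. Consider the alternating projection method with memory,
$$w_{k+1}=P_{C_2}\big(w_k'+\mu(P_{C_1}w_k''-w_k'')\big). \tag{23}$$
Suppose that $w_{k+1}-w_k\to0$ for all starting points and all nonempty, closed and convex sets $C_1,C_2$ in a Hilbert space.

Now let $C\subset\mathcal H$ and $Q\subset\mathcal H'$ be nonempty, closed and convex. Let $V:\mathcal H\to\mathcal H'$ be linear with $0<\|V\|^2\le L$. The same coefficients define a version of the CQ-method of Byrne (2002),
$$w_{k+1}=P_C\big(w_k'-\tfrac\mu LV^*(\mathrm{Id}-P_Q)Vw_k''\big). \tag{24}$$
With $x_k=(w_k,\dots,w_{k-n})$, $\beta_1=1/L$ and $\beta_2=0$, this is a scheme satisfying (A1)–(A3). On proximity problems it reduces to (23).

By Theorem 2, the sequence (24) converges weakly to a minimizer of $d^2(V\cdot,Q)$ over $C$ whenever one exists. The same holds for any convex function with an $L$-Lipschitz gradient, and with any proximity operator in place of $P_C$. No sign condition on the coefficients is imposed.
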